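# Routing All Pairs with Congestion Two in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given an undirected planar graph with $m$ edges and a list of vertex pairs. We want to connect *every* pair by a path, with at most two paths on each edge. Our main result is that for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that this is possible whenever every cut that separates $d\ge1$ pairs has at least $d(\log d)^{1+\varepsilon}+C_\varepsilon$ edges. The condition involves neither the size of the graph nor the total number of pairs, and the terminals may lie anywhere. If the graph is also Eulerian, the paths can be chosen edge-disjoint. They are found in deterministic polynomial time.

The same routings exist if the pairs have a fractional routing whose congestion is a small constant divided by $\log\log m$. A small constant suffices when the two ends of every pair are $\log m$-edge-connected. We also show that the slack in the cut condition needed for congestion 2 equals, up to a constant factor, the integer flow-cut gap of planar graphs. We do not settle whether this quantity is bounded.

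The proofs work in the metric of the dual graph, and the congestion 2 comes from the fact that this metric is two-dimensional.

## 1 Introduction

An instance of the *edge-disjoint paths* problem consists of a graph $G=(V,E)$ and pairs $s_1t_1,\dots,s_kt_k$ of distinct vertices, called terminals. In this paper $G$ is undirected and planar and has $m$ edges. Parallel edges and repeated pairs are allowed, and they model integer capacities and demands. The pairs are *routed with congestion $c$* if each is joined by a path and no edge is on more than $c$ of the paths. The *cut condition holds with slack $s$* if every cut that separates $d$ pairs has at least $sd$ edges. Logarithms are to base 2.

Two classical theorems say that the cut condition, with slack 1, guarantees congestion 2. The theorem of Okamura and Seymour [20] requires all terminals to be on one face. The theorem of Seymour [26] requires the graph to stay planar when the pairs are added as edges.

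For arbitrary planar instances, Chekuri, Khanna and Shepherd [5] showed that congestion 2 permits a poly-logarithmic approximation to the maximum number of routable pairs. This was later improved to a constant factor [6, 25]. These algorithms choose which pairs to route. In [5] all the pairs are routed when they form a matching on a well-linked set, and then the congestion is a large constant.

We ask what must be assumed about the cuts of a planar graph to route all of an arbitrary set of pairs with congestion 2. Our main result is that a slightly superlinear cut condition is enough.

**Theorem 1.1** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $G$ be planar, and suppose that every cut that separates $d\ge1$ pairs has at least*
$$d(\log d)^{1+\varepsilon}+C_\varepsilon$$
*edges. Then all the pairs can be routed with congestion 2, and with congestion 1 if $G$ is Eulerian. The paths can be found in deterministic polynomial time.*

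The surplus required of a cut depends only on the demand across that cut. To our knowledge, no sufficient cut condition independent of both $m$ and $k$ was known for arbitrary planar instances, at any constant congestion.

Congestion 2 cannot be improved for general planar graphs, as a variant of the grid example of [12] shows. Place $s_1,\dots,s_k,t_1,\dots,t_k$ in this order around a disk, and draw $s$ curves from each $s_i$ to $t_i$. Replace every crossing by an edge used by both curves, so that all non-terminals have degree 3. The cut condition holds with slack $s/2$. Any two of the required paths must meet, and edge-disjoint paths can meet only at terminals, which have degree $s$. So congestion 1 forces $\binom k2\le 2k\binom s2$, that is, $s=\Omega(\sqrt k)$.

Our second theorem rounds the multicommodity flow relaxation. Let $\lambda$ be the least size of a cut that separates some pair. Write $\log^+x=\max(0,\log x)$.

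**Theorem 1.2** *There is a constant $C$ with the following property. Let $G$ be planar, and let $L=1+\log^+((\log m)/\lambda)$. If the pairs have a fractional routing of congestion at most $1/(CL)$, then they can be routed with congestion 2, and with congestion 1 if $G$ is Eulerian. The paths can be found in expected polynomial time.*

Here $L\le1+\log\log m$, and $L=1$ when $\lambda\ge\log m$. The third theorem says that in planar graphs, any congestion bound implied by the cut condition can be exchanged for slack.

**Theorem 1.3** *There is a constant $C_0$ with the following property. Let $G$ be planar and let $\gamma\ge1$ be an integer. Suppose that the pairs can be routed with congestion $\gamma$ in every subgraph of $G$ in which they satisfy the cut condition. If the cut condition holds in $G$ with slack $C_0\gamma$, then they can be routed with congestion 2, and with congestion 1 if $G$ is Eulerian.*

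The least $\gamma$ that works for all planar instances with $k$ pairs is their *integer flow-cut gap* [8]. Conversely, if slack $s$ always gives congestion 2, then copying every edge $\lceil s\rceil$ times shows that this gap is at most $2\lceil s\rceil$. So the two quantities agree up to a constant factor.

We can also control the congestion at vertices. A *mixed cut* is a set $Z$ of edges and non-terminal vertices, together with a partition of the remaining vertices into two sides with no edge of $G-Z$ between them. Its size is $|Z|$.

**Corollary 1.4** *Let $G$ be planar. Suppose that either*

1. *the hypothesis of Theorem 1.1 holds for all mixed cuts, or*
2. *some fractional routing puts at most $1/(C(1+\log\log 3m))$ units on every edge and every non-terminal vertex.*

*Then all the pairs can be routed with at most two paths on every edge and on every non-terminal vertex.*

### 1.1 Overview of the Algorithm

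A routing labels each edge of the dual graph with a vector in $\mathbb Z^k$, which records the paths that cross it. We reroute by adding a $\mathbb Z^k$-valued potential on the faces. A routing is $(c,r)$-*smooth* if, after cancellation, at most $c$ paths pass between any two faces at dual distance at most $r$. A smooth routing may have large congestion, but it has little traffic across any stretch of width $r$.

**The Algorithm**

1. Start with a routing that is smooth at a large scale. For Theorem 1.1 any routing will do. For Theorem 1.2 we use randomized rounding.
2. Pass to a small scale, where we obtain a $(c,r)$-smooth routing with $c$ much smaller than $r$. Each intermediate scale is charged only for the demand across cuts of about that size.
3. Color the faces with three colors so that each color class splits into small, well separated clusters. Spread the paths along the level sets of the distances to two of the color classes. Each of these two families of level sets puts at most one path on an edge.

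The main difficulty is in Step 2. Smoothing one scale at a time would lose a constant *factor* at each scale. We treat many scales together, so that their costs *add*. Each pair chooses its own clusters at every scale, and a ranking of the locally relevant pairs ensures that few of them change clusters at the same place.

### 1.2 Related Work

Randomized rounding [22] approximates the minimum congestion within $O(\log m/\log\log m)$ in any graph. For constant congestion it needs slack polynomial in $m$. Chalermsook, Chuzhoy, Ene and Li [3] route all demands in undirected graphs with constant congestion and slack poly-logarithmic in the size of the graph. This is the closest earlier result to Theorems 1.1 and 1.2.

Chekuri, Shepherd and Weibel [8] studied the integer flow-cut gap, and conjectured that it is within a constant factor of the fractional gap. They bounded it by constants for series-parallel graphs and for graphs of bounded outerplanarity. By Theorem 1.3, constant slack gives congestion 2 in these classes. Naves and Weibel [19] treat pairs whose ends share a face. Chekuri, Naves, Poremba and Shepherd [7] round strongly uncrossed multiflows with congestion 2.

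The fractional flow-cut gap of planar graphs is $O(\sqrt{\log m})$ [23], and a recent preprint [21] shows that it is $O(1)$. Granting the latter, the hypothesis of Theorem 1.2 follows from the cut condition with slack $O(\log\log m)$. Our proofs use neither result.

For the maximization problem, poly-logarithmic approximations are known with congestion 2 in general graphs [9]. They are known without congestion in Eulerian planar graphs [17, 15] and in graphs of poly-logarithmic edge-connectivity [24].

Several of our tools come from elsewhere.

- Face potentials for planar flows go back to Hassin [13].
- Lemma 2.2 is the known fact that planar graphs have Assouad–Nagata dimension at most two [1, 14]. We include a proof, using ideas from [16, 11, 2], to make the running time evident.
- Interpolating over such clusters is the method of Lang and Schlichenmaier [18] for extending Lipschitz maps.
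- Telescoping over coarser and coarser cells is in the spirit of the Federer–Fleming deformation [10].
- Giving each wire its own rows and column is a standard device of VLSI layout.

**Organization:** Section 2 describes routings in the dual and proves two lemmas, on clustering and on interpolation. Section 3 turns a smooth routing into one of congestion 2. Section 4 constructs smooth routings. Section 5 derives the theorems stated above.

## 2 Preliminaries

We may assume that $G$ is connected and has no loops, and we fix a plane embedding. Its dual $G^*$ has the set $F$ of faces as its vertex set. Distances and diameters are measured in $G^*$ with unit edge lengths, unless stated otherwise. The distance to the empty set is infinite. The norm $\|\cdot\|$ is the $\ell_1$ norm on $\mathbb R^k$.

### 2.1 Routings in the Dual

A *fractional routing* is a tuple $\omega=(\omega_1,\dots,\omega_k)$, where $\omega_i$ is a unit flow from $s_i$ to $t_i$, written as an antisymmetric function on oriented edges. Its congestion is $\max_e\|\omega(e)\|$. It is a *routing* if it is integral. The support of $\omega_i$ contains an $s_i$-$t_i$ path. So a routing of congestion $c$ yields paths of congestion at most $c$.

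We identify each oriented edge of $G$ with the dual edge that crosses it from left to right. For a walk $W$ in $G^*$, let $\omega(W)\in\mathbb R^k$ be the sum of $\omega$ along $W$. For a *potential* $z:F\to\mathbb R^k$ and a dual edge $e$ from $u$ to $v$, put
$$\omega^z(e)=\omega(e)+z(v)-z(u).$$
This adds circulations around faces. Hence $\omega^z$ is a routing whenever $\omega$ is a routing and $z$ is integral. Every circulation in a plane graph is a combination of face boundaries, so any two fractional routings differ by a real potential.

Break ties between dual paths by adding $2^{-i-1}$ to the length of the $i$th edge. Let $\Gamma_{uv}$ be the resulting unique shortest path from $u$ to $v$. It is also shortest for unit lengths. For a routing $\omega$, define
$$\psi(u,v)=\omega(\Gamma_{uv}),\qquad \Delta(u,v,w)=\psi(u,v)+\psi(v,w)+\psi(w,u).$$
The routing is **$(c,r)$-smooth** if $\|\psi(u,v)\|\le c$ whenever $\operatorname{dist}(u,v)\le r$.

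Let $D(t)$ be the largest number of pairs separated by a cut with at most $t$ edges.

**Lemma 2.1** *Let $\omega$ be a routing.*

1. *If $W$ is a closed dual walk with fewer than $\lambda$ edges, then $\omega(W)=0$.*
2. *The entries of $\Delta(u,v,w)$ are in $\{0,\pm1\}$. Its norm is at most $D(t)$, where $t$ is the sum of the three pairwise distances. It is zero if two of $u,v,w$ coincide.*

**Proof.** A cycle of $G^*$ is a minimal cut of $G$. The sum of $\omega_i$ along it is $\pm1$ if the cut separates $s_i$ from $t_i$, and is 0 otherwise. A closed walk decomposes into cycles and back-and-forth traversals of edges. This gives the first claim.

Two of the paths $\Gamma_{uv},\Gamma_{vw},\Gamma_{wu}$ meet exactly in a segment starting at their common end, by uniqueness. If some vertex lies on all three paths, their contributions cancel. Otherwise, removing the shared segments leaves a single cycle, of length at most $t$. This gives the second claim. □

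### 2.2 Clusters in Three Colors

The *$s$-components* of a set of faces are the classes of the equivalence relation generated on that set by "at distance at most $s$".

**Lemma 2.2** *Let $\beta=56^3$. For every integer $\rho\ge1$ we can find in polynomial time a partition $F=V_1\cup V_2\cup V_3$ such that every $\rho$-component of every $V_\alpha$ has diameter at most $\beta\rho$.*

We call these $\rho$-components *clusters*, call $\alpha$ their *color*, and fix a *center* in each. Distinct clusters of the same color are at distance more than $\rho$.

**Proof.** Let $h$ be the distance from a fixed root face.

*Claim.* Let $H$ be a component of the subgraph of $G^*$ induced by $\{a\le h<a+w\}$. Let $g$ be the distance within $H$ from a fixed vertex of $H$. Then every connected set $Y\subseteq H$ on which $b\le g<b+w$ has diameter less than $18w$.

The claim is clear if $a\le0$ or $b\le3w$. Otherwise suppose that it fails. Since $Y$ is connected, it contains $x_1,x_2,x_3$ at pairwise distance at least $9w$. Let $P_i$ be a shortest path in $H$ from $x_i$ to the fixed vertex, and let $y_i\in P_i$ have $g(y_i)=b-2w$. Let $S_i$ consist of

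- the vertices of $P_i$ with $b-3w\le g<b$, and
- the vertices with $h\ge a$ on a shortest path from $y_i$ to the root.

The second part has at most $w$ vertices and lies in $H$. So $S_i$ is connected, lies in $\{b-3w\le g<b\}$, and is within distance $4w$ of $x_i$. In particular the $S_i$ are disjoint. Now consider the three sets
$$\{h<a\},\qquad \{g<b-3w\},\qquad Y\cup\textstyle\bigcup_i(P_i\cap\{g\ge b\}).$$
They are connected, and disjoint from each other and from the $S_i$. Each is adjacent to each $S_i$. This is a $K_{3,3}$ minor in $G^*$, a contradiction that proves the claim.

Let $B_j=\{j\rho\le h<(j+1)\rho\}$. For an integer $s\ge\rho$, we 2-color $B_j$ as follows. In each component of the subgraph induced by $\{j\rho-s\le h<j\rho+2s\}$, define $g$ as in the claim. Color $u\in B_j$ by the parity of $\lfloor g(u)/s\rfloor$.

Two vertices of $B_j$ at distance at most $s$ are joined by a shortest path inside this subgraph. If they have the same color, they therefore have the same value of $\lfloor g/s\rfloor$. So a monochromatic $s$-component, together with these connecting paths, satisfies the hypothesis of the claim with $w=3s$. Its diameter is less than $54s$.

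Apply this to $B_j$ with $s=56^{\,j\bmod3}\rho$, naming the two colors $j$ and $j+1$ modulo 3. Each color is absent from every third band. Hence a monochromatic $\rho$-component meets at most two consecutive bands. Let their parameters be $s$ and $s'\ge56s$.

Along a chain of steps of length at most $\rho$ in this component, consecutive visits to the band with parameter $s'$ are at distance at most $54s+2\rho\le s'$. So all these visits lie in one $s'$-component. The diameter is therefore at most $54s'+2(54s+\rho)\le56s'\le\beta\rho$. □

### 2.3 Interpolating Between Three Vectors

Fix an integer $c\ge1$ and a point $(p,q)\in\mathbb Z^2$. We say that index 1 is *relevant* at $(p,q)$ if $p<2c$ and $q<2c$. Index 2 is relevant if $p>0$, and index 3 is relevant if $q>0$.

**Lemma 2.3** *There is a function $I(x;p,q)\in\mathbb Z^k$, defined for triples $x=(x_1,x_2,x_3)$ of vectors in $\mathbb Z^k$ and for $(p,q)\in\mathbb Z^2$, with the following properties.*

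1. *Adding an integer vector to all of $x_1,x_2,x_3$ adds it to $I$.*
2. *Let $x$ and $x'$ be triples, each of diameter at most $c$, that agree at the indices relevant at $(p,q)$. Then $I(x;p,q)=I(x';p,q)$.*
3. *Changing $p$ or $q$ by one changes $I$ by at most 1 in norm. On the four corners of a unit square of $\mathbb Z^2$, at most two coordinates of $I$ are non-constant.*
4. $\|I(x;p,q)-I(x';p,q)\|\le11\sum_\alpha\|x_\alpha-x'_\alpha\|$.

**Proof.** A *wall* is a pair $H=(i,t)$ with $1\le i\le k$ and $t\in\mathbb Z+\frac12$. A vector is *above* or *below* $H$ according as its $i$th entry is greater or less than $t$. Exactly $\|x_\alpha-x_{\alpha'}\|$ walls separate $x_\alpha$ from $x_{\alpha'}$. Number them $1,2,\dots$ in lexicographic order, and let $n_{\alpha\alpha'}(H)$ be the number given to $H$.

For a wall $H$ that separates some two of the three vectors, define
$$\operatorname{col}(H)=\begin{cases}2n_{12}(H)&\text{if $H$ separates $x_1$ from $x_2$,}\\ 2n_{13}(H)-1&\text{otherwise,}\end{cases}$$
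$$\operatorname{row}_1(H)=2n_{13}(H),\qquad \operatorname{row}_2(H)=2n_{23}(H)-1 .$$
Here $\operatorname{row}_\alpha(H)=\infty$ if $H$ does not separate $x_\alpha$ from $x_3$. All column numbers are distinct, and so are all finite row numbers.

At $(p,q)$ we assign a side to $H$. Put $\alpha=1$ if $p<\operatorname{col}(H)$, and $\alpha=2$ otherwise. Assign the side of $x_3$ if $q\ge\operatorname{row}_\alpha(H)$, and the side of $x_\alpha$ otherwise. Every other wall is assigned the common side of the three vectors. The $i$th entry of $I$ is
$$\#\{t>0:(i,t)\text{ is assigned "above"}\}-\#\{t<0:(i,t)\text{ is assigned "below"}\}.$$

Property 1 is immediate. For Property 2, note that all finite row and column numbers lie in $[1,2c]$. So the following hold.

- If $q\ge2c$, then $I=x_3$.
- If $p\le0$, the sides depend only on $x_1,x_3,q$. If also $q\le0$, then $I=x_1$.
- If $p\ge2c$, the sides depend only on $x_2,x_3,q$. If also $q\le0$, then $I=x_2$.
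- If $q\le0$, the sides depend only on $x_1,x_2,p$.

In the remaining case all three indices are relevant.

A step from $p-1$ to $p$ can affect only the wall with column $p$. A step from $q-1$ to $q$ can affect only the wall with row $q$. This proves Property 3.

For Property 4, change one vector by a unit step. It crosses one wall. The rows and column of every other wall move by at most 2. Such a wall can change its assigned side only if its column is within 2 of $p$, or one of its rows is within 2 of $q$. So at most $1+5+5$ walls change sides. □

## 3 From a Smooth Routing to Congestion Two

In this section we prove the following.

**Theorem 3.1** *Let $C_1=200\beta$. Let $\omega$ be a $(c,r)$-smooth routing, where $c\ge1$ is an integer and $C_1c\le r\le\lambda$. Then we can compute:*

*(a) a routing of congestion at most 2 in which, for each face, at most two of the $k$ flows use edges on its boundary;*

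*(b) if $G$ is Eulerian, a routing of congestion 1.*

**Proof.** Let $R=6c+6$, and apply Lemma 2.2 with $\rho=2R+2$. For a face $u$ and a color $\alpha$, at most one cluster of color $\alpha$ is within distance $R+1$ of $u$. Let $o_\alpha(u)$ be its center. If there is no such cluster, let $o_\alpha(u)$ be the center of the cluster containing $u$. Put
$$x_\alpha(u)=\psi(u,o_\alpha(u)).$$

These centers are within distance $R+1+\beta\rho\le39\beta c$ of $u$. So every closed walk used below has fewer than $r\le\lambda$ edges, and $\omega$ sums to zero along it by Lemma 2.1. In particular
$$x_{\alpha'}(u)-x_\alpha(u)=\psi(o_\alpha(u),o_{\alpha'}(u)).$$
By smoothness, the triple $x(u)$ has diameter at most $c$.

Define
$$P(u)=\max\{-1,\ 2c+1-\tfrac13\operatorname{dist}(u,V_2)\},\qquad Q(u)=\max\{-1,\ 2c+1-\tfrac13\operatorname{dist}(u,V_3)\}.$$
Let $p,q:F\to\mathbb Z$ satisfy $|p-P|\le1$ and $|q-Q|\le1$. We choose them at the end.

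If index $\alpha$ is relevant at $(p(v),q(v))$, then $\operatorname{dist}(v,V_\alpha)<R$. For $\alpha=2,3$ this holds because $P$ or $Q$ equals $-1$ at distance $R$ or more. For $\alpha=1$ it holds because $p\ge2c$ on $V_2$ and $q\ge2c$ on $V_3$, so that $v\in V_1$.

We reroute by the potential
$$z(u)=I(x(u);p(u),q(u)).$$
Let $e$ be a dual edge from $u$ to $v$, and let $\alpha$ be relevant at $(p(v),q(v))$. One cluster of color $\alpha$ is then within $R+1$ of both $u$ and $v$, so $o_\alpha(u)=o_\alpha(v)$. Summing $\omega$ along the closed walk through $e$ and this center gives $x_\alpha(v)=x_\alpha(u)-\omega(e)$. By Properties 1 and 2 of Lemma 2.3,
$$z(v)=I(x(u);p(v),q(v))-\omega(e).$$
Therefore
$$\omega^z(e)=I(x(u);p(v),q(v))-I(x(u);p(u),q(u)).\tag{1}$$

For (a), take $p=\lfloor P\rfloor$ and $q=\lfloor Q\rfloor$. On $u$ and its neighbors, each of $P$ and $Q$ varies by at most $2/3$. So the points $(p,q)$ of these faces are corners of one unit square. Now (a) follows from (1) and Property 3.

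For (b), $G^*$ is bipartite. Let $\sigma:F\to\{0,1\}$ be a proper coloring. Choose integers $A(u)$ and $B(u)$, both congruent to $\sigma(u)$ modulo 2, with
$$|A-(P+Q)|\le1,\qquad |B-(P-Q)|\le1 .$$
Along a dual edge, each of $A$ and $B$ changes by an odd integer of absolute value at most $2+2/3$, and hence by $\pm1$.

Take $p=(A+B)/2$ and $q=(A-B)/2$. These are integers within 1 of $P$ and $Q$ respectively. Along each dual edge, one of them changes by one and the other is unchanged. By (1) and Property 3, $\|\omega^z(e)\|\le1$. □

## 4 Finding a Smooth Routing

We now pass from smoothness at a large scale to smoothness at a small one. Let $K=12(4+8\beta)$.

**Theorem 4.1** *There is a constant $C_2$ with the following property. Let $r\ge1$ and $J\ge0$ be integers, and let $c_0\ge1$. From a $(c_0,K2^Jr)$-smooth routing $\omega$ we can compute a $(c,r)$-smooth routing, where*
$$c=C_2\Big(J+1+2^{-J}c_0+\sum_{j=0}^J2^{-j}D(K2^jr)\Big).$$

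For $0\le j\le J$, put
$$r_j=2^jr,\qquad \mu_j=1+2^{-j}D(Kr_j),\qquad M_j=1+9^3D(Kr_j).$$
Apply Lemma 2.2 with $\rho=8r_j$. We obtain color classes $V^j_1,V^j_2,V^j_3$, whose clusters we call the clusters of *level* $j$. Such a cluster is *near* a face $u$ if it is within distance $2r_j$ of $u$. We use two facts.

- For each level $j$ and each color, at most one cluster is within distance $4r_j$ of $u$.
- The center of that cluster is within distance $(4+8\beta)r_j$ of $u$. So three such centers of levels at most $j+1$ have pairwise distances summing to at most $Kr_j$.

For the rest of this section, $u$ and $v$ denote faces with $\operatorname{dist}(u,v)\le r$. All implied constants are absolute.

**Active Pairs:** For a cluster $U$ of level $j$, define a weight $w_U(u)$. It is 1 if $\operatorname{dist}(u,U)\le2r_j$, it is 0 if $\operatorname{dist}(u,U)\ge3r_j$, and it is linear in the distance in between.

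For an ordered triple $\tau$ of clusters, let $w_\tau(u)$ be the least of the three weights. Let $S_\tau\subseteq\{1,\dots,k\}$ be the support of $\Delta$ evaluated at the three centers. Define
$$A_j(u)=\bigcup_\tau\ \{\text{the }\lfloor w_\tau(u)|S_\tau|\rfloor\text{ smallest elements of }S_\tau\},$$
where $\tau$ runs over the triples whose levels all lie in $\{j-1,j,j+1\}$. For such a triple,
$$\text{if all three clusters are near }u,\text{ then }S_\tau\subseteq A_j(u).\tag{2}$$

**Lemma 4.2** *We have $|A_j(u)|\le M_j$. The symmetric difference of $A_j(u)$ and $A_j(v)$ has size $O(\mu_j)$.*

**Proof.** A cluster of level $j'$ with positive weight at $u$ or at $v$ is within distance $4r_{j'}$ of $u$. So at most 9 clusters, and at most $9^3$ triples, contribute to $A_j(u)$ or $A_j(v)$. Each of these triples has $|S_\tau|\le D(Kr_j)$ by Lemma 2.1. This proves the first claim.

Also $|w_\tau(u)-w_\tau(v)|\le2^{1-j}$. So the contributions of $\tau$ at $u$ and at $v$ differ in at most $2^{1-j}D(Kr_j)+1$ elements. □

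**Anchors:** For each pair $i$, let
$$N_j(u,i)=|\{i'\in A_j(u):i'\le i\}|.$$
Take the largest color $\alpha$ that satisfies
$$M_j\operatorname{dist}(u,V^j_\alpha)/r_j\le N_j(u,i).\tag{3}$$
There is one, since the color of $u$ satisfies (3). As $N_j(u,i)\le M_j$, a unique level-$j$ cluster of color $\alpha$ is within distance $r_j$ of $u$. Its center is the *anchor* $a^i_j(u)$. The clusters of both $a^i_j(u)$ and $a^i_j(v)$ are near $u$.

**Lemma 4.3** *The set $Z_j=\{i\in A_j(u):a^i_j(u)\ne a^i_j(v)\}$ has size $O(\mu_j)$.*

**Proof.** If the two anchors differ, then their colors differ. So for some color $\alpha$, the test (3) has different outcomes at $u$ and at $v$.

Between $u$ and $v$, the left side of (3) changes by at most $2^{-j}M_j=O(\mu_j)$. The right side changes by $O(\mu_j)$, by Lemma 4.2. Hence $N_j(u,i)$ is within $O(\mu_j)$ of the left side at $u$, which does not depend on $i$. The function $N_j(u,\cdot)$ takes distinct integer values on $A_j(u)$. So each of the three colors accounts for $O(\mu_j)$ pairs. □

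**Proof of Theorem 4.1.** We add two potentials to $\omega$. The first follows each pair through its anchors. Put $a^i_{-1}(u)=u$, and define
$$z_i(u)=\sum_{j=0}^J\psi_i\big(a^i_{j-1}(u),a^i_j(u)\big).$$
When $i$ is fixed we abbreviate $a_j=a^i_j(u)$ and $b_j=a^i_j(v)$. By the antisymmetry of $\psi$,
$$\Delta(a_{j-1},b_{j-1},b_j)+\Delta(a_{j-1},b_j,a_j)=\psi(a_{j-1},b_{j-1})-\psi(a_j,b_j)+\psi(b_{j-1},b_j)-\psi(a_{j-1},a_j).$$
Sum the $i$th coordinate of this identity over $j$, and put $\Omega_i=\psi_i(a_J,b_J)$. We obtain
$$\psi_i(u,v)+z_i(v)-z_i(u)=\Omega_i+\sum_{j=0}^J\big[\Delta_i(a_{j-1},b_{j-1},b_j)+\Delta_i(a_{j-1},b_j,a_j)\big].\tag{4}$$

We bound the absolute values of the terms in brackets, summed over $i$.

For $j=0$, the anchors $a_0,b_0$ come from at most three clusters as $i$ varies. So at most 12 different triples of faces occur. For each of them, $\Delta$ has norm at most $D(Kr)$. The total is $O(\mu_0)$.

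For $j\ge1$, every term is in $\{0,\pm1\}$ by Lemma 2.1. If the first term is nonzero, then $a_{j-1}\ne b_{j-1}$, and $i\in A_{j-1}(u)$ by (2). Thus $i\in Z_{j-1}$. In the same way, if the second term is nonzero then $i\in Z_j$. By (4) and Lemma 4.3,
$$\|\psi(u,v)+z(v)-z(u)-\Omega\|=O\Big(\sum_{j=0}^J\mu_j\Big).\tag{5}$$

The second potential cancels most of $\Omega$. Let $o_\alpha(u)$ be the center of the level-$J$ cluster of color $\alpha$ near $u$. If there is none, use the center of the level-$J$ cluster containing $u$. Let $X_\alpha(u)$ be the vector whose $i$th entry is
$$\psi_i\big(a^i_J(u),o_\alpha(u)\big).$$
The anchor takes at most three values as $i$ varies. So $\|X_\alpha(u)\|\le3c_0$, by the smoothness of $\omega$. Put $M=\lceil6c_0\rceil$ and
$$p(u)=\big\lceil2M\max\{0,\ 1-\operatorname{dist}(u,V^J_2)/r_J\}\big\rceil .$$
Define $q(u)$ in the same way from $V^J_3$, and let
$$y(u)=I(X(u);p(u),q(u)).$$
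We use Lemma 2.3 with $M$ in the role of $c$.

Let $X'_\alpha$ be the vector whose $i$th entry is $\psi_i(a^i_J(v),o_\alpha(u))$. Again $\|X'_\alpha\|\le3c_0$. If $\alpha$ is relevant at $(p(v),q(v))$, then $\operatorname{dist}(v,V^J_\alpha)<r_J$. In that case $o_\alpha(v)=o_\alpha(u)$, and so $X_\alpha(v)=X'_\alpha$. By Property 2,
$$y(v)=I(X';p(v),q(v)).$$

The $i$th entry of $X'_\alpha-X_\alpha(u)+\Omega$ is $\Delta_i(a_J,b_J,o_\alpha(u))$. This is in $\{0,\pm1\}$, and by (2) it is nonzero only for $i\in Z_J$. Moreover, each of $p$ and $q$ changes by at most $2^{1-J}M+1$ between $u$ and $v$. Properties 1, 3 and 4 therefore give
$$\|y(v)-y(u)+\Omega\|\le33|Z_J|+2(2^{1-J}M+1)=O(\mu_J+2^{-J}c_0).\tag{6}$$

Adding (5) and (6), we find
$$\|\omega^{z+y}(\Gamma_{uv})\|=O\Big(2^{-J}c_0+\sum_{j=0}^J\mu_j\Big).$$
So $\omega^{z+y}$ is the required routing. □

The constructions in Theorems 3.1 and 4.1 are explicit. They take time polynomial in $m$, $k$, $J$, the bit lengths of the other parameters, and the largest entry of the input routing.

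## 5 Proofs of Theorems 1.1, 1.2 and 1.3

**Proof of Theorem 1.1.** We may assume that $\varepsilon\le1$. Suppose that a cut with at most $t$ edges separates $d\ge\sqrt t$ pairs. Then $t\ge d(\frac12\log t)^{1+\varepsilon}$. Hence, for $t\ge2$,
$$D(t)\le\max\Big\{\sqrt t,\ \frac{4t}{(\log t)^{1+\varepsilon}}\Big\}=O\Big(\frac t{(\log t)^{1+\varepsilon}}\Big).$$
So there is $A=A(\varepsilon)\ge1$ such that for all $r\ge2$,
$$\sum_{j\ge0}2^{-j}D(K2^jr)\le O(r)\sum_{j\ge0}(j+\log r)^{-1-\varepsilon}\le\frac{Ar}{(\log r)^\varepsilon}.$$

We may assume that $C_2\ge1$. Put $B=2C_2A$, and call an integer $r$ *good* if there is a $(Br/(\log r)^\varepsilon,\,r)$-smooth routing.

Any routing along simple paths has $\|\psi(u,v)\|\le km$ for all $u,v$. So every $r\ge\max\{16,(km)^2\}$ is good.

Given $r$, let $J=\lfloor\sqrt r\rfloor$ and $r^+=K2^Jr$. Then $\log r^+\ge\sqrt r$. If $r^+$ is good, Theorem 4.1 gives a $(c,r)$-smooth routing with
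$$c\le C_2\Big(\sqrt r+1+BKr^{1-\varepsilon/2}+\frac{Ar}{(\log r)^\varepsilon}\Big).$$
The first three terms in the parentheses are $o(r/(\log r)^\varepsilon)$. So there is an integer $r^*=r^*(\varepsilon)\ge16$ such that, for all $r\ge r^*$, if $r^+$ is good then $r$ is good. We also take $r^*$ large enough that
$$C_1\big\lceil Br^*/(\log r^*)^\varepsilon\big\rceil\le r^*.$$

Start from $r^*$ and iterate $r\mapsto r^+$ until the value is at least $(km)^2$. The last value is good, and hence so are all the earlier ones. Let $C_\varepsilon=r^*$. The hypothesis gives $\lambda\ge r^*$, so Theorem 3.1 applies at scale $r^*$.

Every application of Theorem 4.1 has $J\le km$. Each output is smooth with $c=O_\varepsilon((km)^2)$, so its entries are polynomially bounded. The total time is therefore polynomial. □

For Theorem 1.2 we need a better starting point.

**Lemma 5.1** *From a fractional routing $f$ of congestion at most $\eta$ we can compute, in expected polynomial time, a routing such that for all faces $u,v$,*
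$$\|\psi(u,v)\|\le2\eta\operatorname{dist}(u,v)+2\log(m+1)+1 .$$

**Proof.** Take any routing $\omega$, and write $f=\omega^x$ for a real potential $x$. Choose $\theta_1,\dots,\theta_k$ independently and uniformly in $[0,1)$, and put $z_i(u)=\lfloor x_i(u)+\theta_i\rfloor$.

Then $\omega^z_i(\Gamma_{uv})$ is the floor or the ceiling of $f_i(\Gamma_{uv})$, and its mean is $f_i(\Gamma_{uv})$. So $Y=\|\omega^z(\Gamma_{uv})\|$ is a sum of independent 0-1 variables, some of them constant. Its mean is $\nu\le\eta\operatorname{dist}(u,v)$.

From $\mathbb E\,2^Y\le e^\nu$ we get $\Pr[Y>2\nu+t]\le2^{-t}$. There are at most $(m+1)^2$ pairs of faces. So all the stated bounds hold with probability at least $1/2$. We check them, and repeat if necessary. □

**Proof of Theorem 1.2.** Let $\eta=1/(CL)$. The fractional routing shows that $D(t)\le\eta t$ and $\eta\lambda\ge1$. Let $r=\lambda$, and let $J\ge0$ be the least integer with $2^J\eta\lambda\ge\log m$. Then
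$$J\le L+\log(CL)\le2L+\log C .$$
Lemma 5.1 gives a $(c_0,K2^Jr)$-smooth routing with $c_0=O(2^J\eta\lambda)$. Theorem 4.1 turns it into a $(c,\lambda)$-smooth routing with
$$\lceil c\rceil=O\big((J+1)\eta\lambda\big)=O\Big(\frac{\log C}{C}\Big)\lambda .$$
If the constant $C$ is large enough, then $C_1\lceil c\rceil\le\lambda$, and Theorem 3.1 applies. □

For Theorem 1.3 we use the shortcut partitions of Chang, Conroy, Le, Milenković, Solomon and Than.

**Theorem 5.2 ([4])** *There is an integer $\kappa\ge1$ with the following property. For every planar graph and every $r\ge1$, the vertices can be partitioned into parts that induce connected subgraphs of diameter at most $r$. Moreover, once each part is contracted, any two vertices at distance at most $r$ lie in parts joined by a path of at most $\kappa$ edges.*

**Proof of Theorem 1.3.** Let $r=C_1\kappa\gamma$, and apply Theorem 5.2 to $G^*$. In each part choose a breadth-first spanning tree. Paths in these trees have at most $2r$ edges. Let $G'$ be obtained from $G$ by deleting the edges dual to the tree edges. Then $G'$ is connected, and its dual is $G^*$ with the trees contracted. Choose $C_0$ so that the slack $s=C_0\gamma$ exceeds $r+\kappa+2r(\kappa+1)$. Note that $\lambda\ge s$.

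A minimal cut of $G'$ with $t$ edges is a cycle in the contracted dual. Inserting tree paths gives a cycle of $G^*$ with at most $t(2r+1)$ edges, which defines the same partition of $V$. So the cut separates at most $t(2r+1)/s\le t$ pairs. Hence the cut condition holds in $G'$.

By hypothesis, there is a routing $\omega$ of congestion at most $\gamma$ in $G'$. As a routing in $G$, it vanishes on all tree edges.

Let $\operatorname{dist}(u,v)\le r$. There is a dual walk $W$ from $u$ to $v$ made of at most $\kappa$ edges between parts and at most $\kappa+1$ tree paths. Thus $\|\omega(W)\|\le\kappa\gamma$. The closed walk formed by $W$ and $\Gamma_{vu}$ has fewer than $\lambda$ edges. So $\psi(u,v)=\omega(W)$, by Lemma 2.1. Hence $\omega$ is $(\kappa\gamma,r)$-smooth, and Theorem 3.1 applies. □

**Proof of Corollary 1.4.** Replace each non-terminal vertex $v$ of degree at least 2 by a cycle that bounds a new face and has one vertex for each edge at $v$. The new graph is planar and has at most $3m$ edges.

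Consider a cut of the new graph with $t$ edges. Take the original edges in it, and the vertices whose cycles it meets. This is a mixed cut of $G$, of size at most $t$, that separates the same pairs. So in the first case the new graph satisfies the hypothesis of Theorem 1.1.

In the second case, the flow through $v$ can be sent around its cycle without putting more than that amount on any cycle edge. So the new graph satisfies the hypothesis of Theorem 1.2.

In both cases the proofs above give conclusion (a) of Theorem 3.1. A path that visits the cycle of $v$ uses an edge of it, and so at most two paths visit this cycle. Contracting the cycles gives the required paths. □

## 6 Concluding Remarks

We have not shown that constant slack suffices in every planar instance. By Theorem 1.3, this is equivalent to a constant integer flow-cut gap for planar graphs. So it would be enough to derive any constant congestion from the cut condition. Congestion 2, and congestion 1 in Eulerian graphs, would then follow with constant slack.

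The loss in our bounds comes from the sum in Theorem 4.1, which charges every scale for its worst cut. Removing it seems to require that different scales be charged to different parts of the fractional flow.

Our theorems concern unit demands. Demands of widely different sizes need a further idea, because a small demand may cross a small cut, and then Lemma 2.1(1) is not available at the scale used in Section 3.
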